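# Specification-Free Causal Inference with One Pre-Treatment Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal inference based on latent similarities in nonlinear factor models relies on a long pre-treatment history. We ask whether a long *post*-treatment history can take its place. We consider a scalar latent confounder, one noisy pre-treatment outcome, and treated outcomes that follow an unknown factor model whose latent type has dimension $d$. Only Lipschitz smoothness is imposed. For $d\le4$ and a sufficiently long post-treatment history, the minimax rate for the average treatment effect on the treated (ATT) is exactly $N^{-2d/(d+1)^2}$. The lower bound holds for every $d$, so $\sqrt N$-consistency is attainable if and only if $d=1$. In that case, our estimator is asymptotically normal and, under regularity conditions, semiparametrically efficient. It needs about $N^{3/4}$ post-treatment periods, and this exponent cannot be lowered.

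**Keywords:** treatment effects, panel data, nonlinear factor models, post-treatment outcomes, minimax rates

## 1 Introduction

Many panels begin shortly before an intervention and continue long after it. A researcher with one baseline period usually imposes parallel trends or matches on the baseline outcome. The first option restricts functional form. The second is biased, because the baseline outcome measures the confounder with error.

Deaner, Hsiang and Zeleneev (2025; henceforth DHZ) avoid both problems in the model $Y_{i,t}(0)=\mu^{(0)}(\alpha_i,\lambda_t)+u_{i,t}$, with $\mu^{(0)}$ unknown and Lipschitz in $\alpha_i$. They match units using a pseudo-distance between pre-treatment histories. For scalar $\alpha_i$, they obtain $\sqrt N$-inference on the ATT when the number of pre-treatment periods grows faster than $\sqrt N\log N$.

This paper asks whether the long history has to precede the treatment. Suppose that treated outcomes follow a factor model of their own, with conditional mean $\mu^{(1)}(\alpha_i,\eta_i,\lambda_t)$. Here $\eta_i$ collects any further persistent heterogeneity in the response to treatment, and $\mu^{(1)}$ need not be related to $\mu^{(0)}$. Post-treatment histories then cannot be compared *across* treatment arms. They do reveal which units are similar *within* an arm. Averaging the baseline outcome over such units removes its noise, and the denoised baseline is comparable across arms.

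We determine how accurate inference in this design can be. Let $d$ be the dimension of the support of $(\alpha_i,\eta_i)$ among the treated, and let $T_1$ be the length of the post-treatment history. For $d\le 4$, the minimax rate for the ATT is

$$N^{-2d/(d+1)^2}+T_1^{-2/3}.$$

The first term is sharp up to constants and the second up to a factor $N^{o(1)}$. The exponents of $N$ for $d=1,2,3,4$ are $1/2$, $4/9$, $3/8$ and $8/25$.

Thus, if the confounder also drives the persistent response to treatment, one pre-treatment period suffices for $\sqrt N$-inference. We give the efficient influence function for this case. A single additional continuous dimension of response heterogeneity rules out $\sqrt N$-consistency, even if it confounds nothing and $T_1=\infty$. With a long pre-treatment history, such heterogeneity has no effect on the rate.

These results have two costs relative to DHZ: we model treated outcomes, and we require the baseline mean to be one-to-one in $\alpha_i$. For $d\ge5$ we prove only the lower bound. The paper is theoretical and does not study finite-sample performance.

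**Related literature** The pseudo-distance is due to Zhang, Levina and Zhu (2017). Besides DHZ, it is used for causal inference by Feng (2026), Athey and Imbens (2025), and Zhang (2026), who relaxes the dimension restriction by double cross-fitting. These papers need a growing number of measurements that are unaffected by treatment. We have one.

Our identification argument is in the tradition of Hu and Schennach (2008), where an unbiased measurement fixes the labeling of a latent variable. Deaner (2022) applies their result within treatment strata and discusses the need to align the resulting labels. Ishimaru (2026) identifies the ATT in short nonseparable panels. He uses completeness conditions, at least two untreated periods for every unit, and a measurement distribution common to both arms. We allow the distribution of the baseline error to differ between arms, and our focus is on optimal rates. Changes-in-changes (Athey and Imbens, 2006) also needs only one baseline period, but requires untreated outcomes to be monotone in a single unobservable.

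Technically, we use higher-order corrections with multiresolution truncation, an idea due to Kerkyacharian and Picard (1996) and Robins et al. (2008). The lower bound uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999). The derivative term in our influence function is a generated-regressor correction (Hahn and Ridder, 2013). To our knowledge, the rate, the threshold for $T_1$, and the efficiency bound for this design are new.

Section 2 presents the model and the estimator, and Section 3 states the results. Appendix A contains the proofs.

## 2 Setup and Proposed Method

### 2.1 Setup

No unit is treated in period $0$. Units with $w_i=1$ are treated in all of the following $T_1+1$ periods, and the other units are never treated. Relabel the post-treatment periods so that the period of interest is $t=1$, and write

$$X_i=Y_{i,0},\qquad Y_i=Y_{i,1},\qquad H_i=(Y_{i,2},\dots,Y_{i,T_1+1}).$$

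We condition on $\lambda_0$ and $\lambda_1$ throughout. The target is $\mathrm{ATT}=\mathbb E[Y_i-Y_i(0)\mid w_i=1]$.

We take $\alpha_i$ to be scalar and $\mu^{(0)}(\cdot,\lambda_0)$ to be bi-Lipschitz. We can then label each type by its baseline mean, so that $\mu^{(0)}(\alpha,\lambda_0)=\alpha$. Let $g=\mu^{(0)}(\cdot,\lambda_1)$. Parallel trends is the special case $g(\alpha)=\alpha+\text{constant}$. The type that drives the observed history is $z_i=(\alpha_i,w_i\eta_i)$, where $\eta_i$ is finite-dimensional.

Fix a constant $M$. We call $u$ *sub-Gaussian* if $\mathbb Ee^{su}\le e^{Ms^2}$ for all $s$, which implies that $u$ has mean zero.

**Assumption 1 (Sampling and errors).**

1. The vectors $(w_i,z_i,X_i,Y_i,Y_i(0))$ are i.i.d., with $\mathbb EY_i^2\le M$ and $Y_i=Y_i(0)$ if $w_i=0$. The factors $\lambda_2,\dots,\lambda_{T_1+1}$ are independent of these vectors and of each other. They may be nonstationary or deterministic.
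2. $X_i=\alpha_i+u_i$ and $Y_i(0)=g(\alpha_i)+e_i$, where $u_i$ and $e_i$ are sub-Gaussian given $(z_i,w_i)$.
3. Given all variables in part 1, the errors $Y_{i,t}-\mu^{(w_i)}(z_i,\lambda_t)$, $t\ge2$, are sub-Gaussian and independent over $i$ and $t$. The law of each depends only on $(w_i,z_i,\lambda_t,t)$.

Part 2 is a mean version of latent unconfoundedness. Heteroskedasticity is unrestricted, and selection may depend on $\eta_i$. If several pre-treatment periods are available, $X_i$ can be any fixed linear combination of them.

Let $p(a)=\mathbb P(w_i=1\mid\alpha_i=a)$, $r=p/(1-p)$ and $\pi=\mathbb Ew_i$. Then

$$\mathrm{ATT}=\frac{\mathbb E[w_iY_i]-\theta}{\pi},\qquad \theta=\mathbb E[w_ig(\alpha_i)].$$

### 2.2 Proposed method

Define the observed vector $V_i=(X_i,(1-w_i)Y_i)$ and its conditional mean $v_i=(\alpha_i,(1-w_i)g(\alpha_i))$. The doubly robust moment for $\theta$ is a nonlinear function of $v_i$. We first obtain a pilot estimate of $v_i$ and then correct the bias from plugging it in.

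The tuning parameters are

$$\rho=N^{-\frac{2d}{(d+1)^2}},\quad \delta=N^{-\frac1{d+2}},\quad \bar b=\rho^{1/3},\quad Q=d(d+2),\quad b=\begin{cases}\rho^{1/2}/\log N,&d=1,\\ \rho^{1/2},&d\ge2.\end{cases}$$

Let $h_j=8^{-j}\delta$, and let $J$ be the first index with $h_J\le b^{3/2}$. Split the units into folds $I_0,I_1,I_2$ of size $n=N/3$, discarding at most two units. Ties are broken by index, and undefined ratios are set to zero.

**Within-arm neighborhoods.** For $s\in I_0$ and any $i$ in the same arm, set

$$\hat D_{i,s}=\frac1{T_1}\max_{k\in I_0\setminus\{i,s\}:\,w_k=w_s}\big|\langle H_k,H_i-H_s\rangle\big|.$$

Carry out the following steps separately in each arm. For $j=0,\dots,J$, let $S_j$ be a maximal subset of $I_0$ whose pairwise pseudo-distances exceed $h_j$. Link each unit of $I_1\cup I_2$ to its nearest member of $S_J$. For $j\ge1$, link each member of $S_j$ to its nearest member of $S_{j-1}$. The units in a fold that share an ancestor in $S_j$ form a *level-$j$ cell*.

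For $s\in S_0$, let $\tilde v_s=(\tilde\alpha_s,\tilde y_s)$ be the mean of $V_k$ over same-arm units $k\in I_0$ with $\hat D_{k,s}\le\delta$. The pilot $\tilde v_i$ of a unit in $I_1\cup I_2$ is that of its ancestor in $S_0$.

**Corrected averages.** Fix $I\in\{I_1,I_2\}$ and let $\mathbb P_n$ denote the average over $I$. Let $E_j$ replace a variable by its level-$j$ cell average. Put $\Pi_j=E_j-E_{j-1}$, with $E_{-1}=0$.

Divide each level-$J$ cell, by index order, into $Q$ parts of nearly equal size. Let $\hat\Delta_i^{(l)}$ be the mean of $V$ over part $l$ of the cell of $i$, minus $\tilde v_i$. For $2\le q\le Q$, define

$$\tau_q=N^{-\frac{q}{2q+d(q-1)}},\qquad \mathcal J_q=\Big\{\mathbf j\in\{0,\dots,J\}^q:\ \prod_l h_{j_l}\ge\tau_q^{\,q-1/2}\min_l h_{j_l}^{1/2}\Big\}.$$

Let $F(w,x,y)$ be smooth in $(x,y)$. Suppressing the argument $w_i$, we estimate $\mathbb EF(v_i)$ by

$$\hat L_I(F)=\mathbb P_n\big[F(\tilde v)+\nabla F(\tilde v)^\top(V-\tilde v)\big]+\sum_{q=2}^Q\frac1{q!}\sum_{\mathbf j\in\mathcal J_q}\mathbb P_n\,\nabla^qF(\tilde v)\big[\Pi_{j_1}\hat\Delta^{(1)},\dots,\Pi_{j_q}\hat\Delta^{(q)}\big].\tag{1}$$

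This is a Taylor expansion around the pilot in which each factor is estimated from different units. The sets $\mathcal J_q$ discard the products that are too noisy to be worth estimating.

**Strata.** Let $\phi$ be the convolution of $(1-|x|)_+$ with a smooth even density that is positive exactly on $(-1,1)$. Then $\phi$ is positive exactly on $(-2,2)$, and

$$\sum_{k\in\mathbb Z}\phi(x-k)=1,\qquad\sum_{k\in\mathbb Z}k\,\phi(x-k)=x.\tag{2}$$

For a width $\omega\in\{b,\bar b\}$, call $k\in\mathbb Z$ *active* if $|k\omega-\tilde\alpha_s|\le\omega$ for some untreated $s\in S_0$. Let $s(k)$ denote one such $s$. For active $k$, let $\phi_k^\omega(x)$ be the sum of $\phi(x/\omega-k')$ over the integers $k'$ whose nearest active index is $k$. These functions sum to one.

**Algorithm 1.**

1. For both widths and all active $k$, compute
$$\hat A_k^\omega=\hat L_{I_1}\big(w\phi_k^\omega(x)\big),\quad \hat B_k^\omega=\hat L_{I_1}\big((1-w)\phi_k^\omega(x)\big),\quad \hat G_k^\omega=\hat L_{I_1}\big((1-w)\phi_k^\omega(x)\,y\big).$$
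2. Let $\hat g_k$ be $\hat G_k^b/\hat B_k^b$ truncated to $[\tilde y_{s(k)}\pm6Mb]$. Let $\hat r_k$ be $\hat A_k^{\bar b}/\hat B_k^{\bar b}$ truncated to $[0,M]$. Put $\hat g=\sum_k\hat g_k\phi_k^b$ and $\hat r=\sum_k\hat r_k\phi_k^{\bar b}$.
3. Compute $\hat L_{I_2}(\hat F)$ for
$$\hat F(w,x,y)=w\hat g(x)+(1-w)\hat r(x)\{y-\hat g(x)\}.$$
For $i\in I_2$, record $\hat\ell_i=\hat F(\tilde v_i)+\nabla\hat F(\tilde v_i)^\top(V_i-\tilde v_i)$.
4. Repeat the whole construction for the three cyclic rotations of the folds. Let $\hat\theta$ be the average of the three estimates from step 3. With $\hat\pi=N^{-1}\sum_iw_i$, return
$$\widehat{\mathrm{ATT}}=\frac{N^{-1}\sum_iw_iY_i-\hat\theta}{\hat\pi},\qquad \hat\Omega=\frac1{N\hat\pi^2}\sum_i\big\{w_i(Y_i-\widehat{\mathrm{ATT}})-\hat\ell_i\big\}^2.$$

## 3 Large Sample Theory

### 3.1 Rates of convergence

Let $\mathcal A$ be the support of $\alpha_i$, and let $\mathcal Z_w$ be the support of $z_i$ in arm $w$.

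**Assumption 2 (Latent types).**

1. $|\alpha_i|\le M$, and $\epsilon/M\le\mathbb P(|\alpha_i-a|\le\epsilon)\le M\epsilon$ for all $a\in\mathcal A$ and $0<\epsilon\le1$.
2. The functions $g$, $p$ and $\mu^{(w)}(\cdot,\lambda)$ are bounded by $M$ and $M$-Lipschitz. Moreover, $1/M\le p\le1-1/M$.
3. $\mathbb P(\|z_i-z\|\le\epsilon\mid w_i=1)\ge\epsilon^d/M$ for all $z\in\mathcal Z_1$ and $0<\epsilon\le1$.
4. For $w\in\{0,1\}$ and $z,z'\in\mathcal Z_w$,
$$D(z,z'):=\sup_{z''\in\mathcal Z_w}\Big|\frac1{T_1}\sum_{t\ge2}\mathbb E\,\mu^{(w)}(z'',\lambda_t)\{\mu^{(w)}(z,\lambda_t)-\mu^{(w)}(z',\lambda_t)\}\Big|\ge\frac{\|z-z'\|}M.$$

Parts 1 and 2 correspond to the support, overlap and smoothness conditions of DHZ. Part 4 is their informativeness condition, imposed within each arm after treatment. Part 3 defines $d$. The case $d=1$ accommodates time-varying effects that depend nonlinearly on $\alpha_i$, on transitory shocks, and on finitely many response classes.

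Let $\mathcal P_d(M)$ be the class of models satisfying Assumptions 1 and 2.

**Theorem 1 (Rate of convergence).** *Let $d\in\{1,2,3,4\}$ and $T_1\ge N^{3d/(d+1)^2}(\log N)^5$. Then, uniformly over $\mathcal P_d(M)$,*
$$\widehat{\mathrm{ATT}}-\mathrm{ATT}=O_p\big(N^{-2d/(d+1)^2}\big).$$

If $T_1$ diverges more slowly, apply the algorithm to the largest subsample that satisfies the condition. This gives the rate $N^{-2d/(d+1)^2}+\{(\log T_1)^5/T_1\}^{2/3}$.

**Remark 1 (The exponent).** Smoothing at width $b$ creates a bias of order $b^2$. The $q$th term of (1) has an error of order $b^{1-q}\tau_q^q$. With $b=N^{-d/(d+1)^2}$, this error is at most $b^2$, because

$$q^2(d+1)^2-d(q+1)\{2q+d(q-1)\}=(q-d)^2\ge0.\tag{3}$$

The hardest term is therefore the one of order $q=d$.

### 3.2 Asymptotic normality

Extend $g$ to an $M$-Lipschitz function on $\mathbb R$. By Assumption 2.1, $\alpha_i$ has a density, so $g'(\alpha_i)$ exists almost surely. Define

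$$\psi_i=\frac1\pi\Big[w_i\{Y_i-g(\alpha_i)-\mathrm{ATT}\}-(1-w_i)r(\alpha_i)e_i-\{w_i-(1-w_i)r(\alpha_i)\}g'(\alpha_i)u_i\Big],$$

and let $\Omega=\mathbb E\psi_i^2$.

**Theorem 2 (Asymptotic normality and efficiency).** *Suppose that the conditions of Theorem 1 hold with $d=1$, and that the law of $(w_i,z_i,X_i,Y_i,Y_i(0))$ is fixed.*

*(a) We have*
$$\sqrt N\big(\widehat{\mathrm{ATT}}-\mathrm{ATT}\big)=\frac1{\sqrt N}\sum_i\psi_i+o_p(1)\ \overset{d}{\to}\ N(0,\Omega),\qquad\hat\Omega\overset{p}{\to}\Omega.$$

*(b) Suppose also that $\eta_i=0$ and that $\mathcal A$ is an interval on which $\alpha_i$ has a positive Lipschitz density. Suppose that $\mathrm{Var}(u_i\mid\alpha_i,w_i=1)$ and $\mathrm{Var}((u_i,e_i)\mid\alpha_i,w_i=0)$ are uniformly positive definite. Then no estimator that is regular in $\bigcup_M\mathcal P_1(M)$ has asymptotic variance below $\Omega$.*

When $\Omega>0$, part (a) justifies the usual confidence interval with standard error $(\hat\Omega/N)^{1/2}$.

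**Remark 2 (The cost of one baseline period).** The first two terms of $\psi_i$ form the influence function of Hahn (1998), which DHZ attain with a long pre-treatment history. The third term is the entire first-order cost of replacing that history by one observation. If $g'=1$, then $\psi_i$ is the difference-in-differences influence function of Sant'Anna and Zhao (2020) with $\alpha_i$ as the covariate. In general, the baseline error is differenced out with the local coefficient $g'(\alpha_i)$, which is learned from the data.

### 3.3 Lower bounds

**Theorem 3 (Minimax lower bound).** *Fix an integer $d\ge1$ and $\epsilon>0$, and let $M$ exceed a constant depending only on $d$. There is $c>0$ such that, for all large $N$, all $T_1\ge d+1$ and every estimator $\hat\tau$,*
$$\sup_{\mathcal P_d(M)}\mathbb P\Big(|\hat\tau-\mathrm{ATT}|\ge c\big\{N^{-2d/(d+1)^2}+T_1^{-2/3}N^{-\epsilon}\big\}\Big)\ge\frac14.$$

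Uniform $\sqrt N$-consistency therefore requires both $d=1$ and $T_1\ge N^{3/4-o(1)}$. The first term of the bound persists even if all errors are standard normal, the law of the untreated units is known, and $\eta_i$ is observed. The second term uses the freedom of the baseline error distribution to differ between arms.

## Appendix A: Proofs

In Sections A.1 and A.2, constants $c,C$ depend only on $M$, $d$ and $\phi$, and probability statements are uniform over $\mathcal P_d(M)$. Put $\bar\delta=\delta\log N$. The tuning choices and the conditions of Theorem 1 give

$$\bar\delta/b\le N^{-c},\qquad b^{-Q}\bar\delta^{Q+1}=o(b^2),\qquad Nh_J^d\ge N^c,\qquad\sqrt{\log N/T_1}=o(h_J).\tag{4}$$

The first two relations follow from $\frac1{d+2}-\frac d{(d+1)^2}=\frac1{(d+2)(d+1)^2}$. The third follows from $3d^2<2(d+1)^2$. It is the only place where we use $d\le4$.

### A.1 Supporting Lemmas

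**Lemma A.1 (Neighborhoods).** *With probability approaching one:*

*(a) Every unit in $I_1\cup I_2$ satisfies $\|v_i-v_s\|\le Ch_j$, where $s$ is its ancestor in $S_j$.*

*(b) Every level-$j$ cell contains at least $cNh_j^d$ units.*

*(c) $\|\tilde v_i-v_i\|\le\bar\delta$ for all $i\in S_0\cup I_1\cup I_2$, and every $a\in\mathcal A$ is within $\bar\delta$ of $\tilde\alpha_s$ for some untreated $s\in S_0$.*

*Proof.* The first step follows Lemma A.1 of DHZ. Given all types and treatments, the products $Y_{k,t}(Y_{i,t}-Y_{s,t})$, $t\ge2$, are independent over $t$ and uniformly sub-exponential. By Bernstein's inequality and a union bound, their averages are uniformly within $C\sqrt{\log N/T_1}$ of their means.

The small-ball bound in Assumption 2.3 also holds, with another constant, in the untreated arm. Hence each $\mathcal Z_w$ has an $\epsilon$-net of size at most $C\epsilon^{-d}$. By Chernoff's bound, every ball of radius $C(\log N/N)^{1/d}$ centered in $\mathcal Z_w$ contains at least three types from arm $w$ of $I_0$. The expression inside the supremum defining $D$ is Lipschitz in $z''$. By (4), with probability approaching one,

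$$|\hat D_{i,s}-D(z_i,z_s)|\le h_J/100\quad\text{for all }i\text{ and all same-arm }s\in I_0,\tag{5}$$

and every point of $\mathcal Z_w$ is within $D$-distance $h_J/100$ of a same-arm type in $I_0$. Within each arm, $D$ is a metric equivalent to the Euclidean one.

By maximality, a link into $S_j$ has $D$-length at most $1.04h_j$. Summing along the chain, a unit is within $1.2h_j$ of its ancestor in $S_j$. This proves (a).

Suppose that $D(z_i,z_s)\le h_j/8$ for some $s\in S_j$. The node of $i$'s chain just before level $j$ is within $h_j/8+0.15h_j=0.275h_j$ of $s$. It is at least $0.7h_j$ from every other member of $S_j$, so it is linked to $s$. Thus each cell contains all units of its fold and arm in a ball of radius $ch_j$. Chernoff's bound gives (b).

Likewise, $\tilde v_s$ averages at least $cN\delta^d=c\delta^{-2}$ units whose means are within $C\delta$ of $v_s$. Given all types, treatments and histories, their errors are independent and sub-Gaussian. Hence $\max_{s\in S_0}\|\tilde v_s-v_s\|\le C\delta\sqrt{\log N}$ with probability approaching one. Together with (a) and the maximality of $S_0$, this proves (c). ∎

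On this event, the strata have the following properties:

$$\phi_k^\omega(x)=0\ \text{ if }\operatorname{dist}(x,\mathcal A)\le\omega/4\text{ and }|x-k\omega|>4\omega,\qquad |(\phi_k^\omega)^{(q)}|\le C\omega^{-q},\tag{6}$$

$$B_k^\omega:=\mathbb E[(1-w)\phi_k^\omega(\alpha)]\asymp\omega.\tag{7}$$

Here and below, expectations over an unindexed unit hold estimated functions fixed. For (6), note that the integer nearest to $x/\omega$ is active. Any $k'$ with $|k'-x/\omega|<2$ is therefore assigned to an index within distance $2$ of $k'$. For (7), note that an active $k$ has a point of $\mathcal A$ within $\omega+\bar\delta$ of $k\omega$, and apply Assumptions 2.1 and 2.2.

Now fix $I\in\{I_1,I_2\}$. Let $\mathcal G$ be generated by the time factors, all variables of the units outside $I$, and three variables for each $i\in I$: its treatment, its ancestor in $S_J$, and the indicator that (5) holds for $i$. Let $\mathcal E$ be the event that (5), the cell-size bounds, and the properties of $I_0$ established above all hold. Then $\mathcal E\in\mathcal G$, $\mathbb P(\mathcal E)\to1$, and $\mathcal E$ implies the conclusions of Lemma A.1.

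**Lemma A.2 (Corrected averages).** *Let $F$ and $(a_i)_{i\in I}$ be $\mathcal G$-measurable. Suppose that $\|\nabla^qF(w_i,v)\|\le a_ib^{1-q}$ whenever $1\le q\le Q+1$ and $\|v-\tilde v_i\|\le\bar\delta$. Then, on $\mathcal E$,*
$$\hat L_I(F)=\mathbb P_n\big[F(v)+\nabla F(v)^\top(V-v)\big]+R,\qquad\mathbb E[R^2\mid\mathcal G]\le\rho_*^2\,\mathbb P_na^2.$$
*Here $\rho_*$ is deterministic and does not depend on $F$. It satisfies $\rho_*=O(\rho)$, and $\rho_*=o(\rho)$ if $d=1$.*

*Proof.* We work conditionally on $\mathcal G$ and write $\bar a=(\mathbb P_na^2)^{1/2}$. Given the time factors and the other folds, the units of $I$ are i.i.d., and $\mathcal G$ adds the same statistic for each of them. They therefore remain independent, and are identically distributed within each level-$J$ cell. By Assumption 1, $V_i-v_i$ has mean zero and bounded variance given $\mathcal G$ and $z_i$.

It follows that $\bar v_i=\mathbb E[v_i\mid\mathcal G]$ is constant on level-$J$ cells, with $\|v_i-\bar v_i\|\le Ch_J$. Put $\Delta=\bar v-\tilde v$ and $\xi^{(l)}=\hat\Delta^{(l)}-\Delta$. The values of $\xi^{(l)}$ are centered and independent across $l$ and across level-$J$ cells. Their variance is at most $C$ divided by the cell size.

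Let $\sigma_j=(Nh_j^d)^{-1/2}$, so that $h_j\le\delta=\sigma_0\le\sigma_{j'}$ for all $j,j'$. Lemma A.1 gives the pointwise bounds

$$\|\Pi_0\Delta\|\le h_0\log N,\qquad\|\Pi_j\Delta\|\le Ch_j\ \ (j\ge1),\qquad\mathbb E\|\Pi_j\xi^{(l)}\|^2\le C\sigma_j^2.\tag{8}$$

Each $\Pi_j$ is an orthogonal projection in $L^2(\mathbb P_n)$. Hence, for any array $K$ independent of $\xi^{(l)}$,

$$\mathbb E\big(\mathbb P_nK^\top\Pi_j\xi^{(l)}\big)^2=\mathbb E\big(\mathbb P_n(\Pi_jK)^\top\xi^{(l)}\big)^2\le\frac CN\,\mathbb E\,\mathbb P_n\|K\|^2.\tag{9}$$

Since $\Delta=\sum_j\Pi_j\Delta$, the $q$th term of (1) estimates $\mathbb P_n\nabla^qF(\tilde v)[\Delta,\dots,\Delta]/q!$. To bound its error, write $h_{j_l}=\tau_q8^{-y_l}$, so that $y$ lies in a translate of $\mathbb Z^q$. Let $y_*=\max_ly_l$, attained at $l_*$, and let $|y|=\max_l|y_l|$. Then $\mathbf j\in\mathcal J_q$ if and only if $\sum_ly_l\le y_*/2$.

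If some $j_l=0$, then $|y|\ge\log_8(\delta/\tau_q)\ge c\log N$. By (8), we therefore have $\|\Pi_{j_l}\Delta\|\le C(1+|y|)h_{j_l}$ in all cases.

*Omitted indices.* If $\sum_ly_l>y_*/2$, then $y_*>0$ and $\min_ly_l>-(q-1)y_*$. Hence $\sum_ly_l\ge|y|/(2q)$. The omitted terms sum to at most
$$C\bar a\,b^{1-q}\tau_q^q\sum_y(1+|y|)^q\,8^{-|y|/(2q)}\le C\bar a\,b^{1-q}\tau_q^q.$$

*Retained indices.* Substitute $\hat\Delta^{(l)}=\Delta+\xi^{(l)}$ and consider a product with at least one noise factor. Apply (9) to one such factor, choosing $l_*$ if possible. Bound the remaining factors by (8), using independence across $l$ and $h_j\le\sigma_0$. The root mean square of this term is at most
$$C\bar a\,b^{1-q}(1+|y|)^qN^{-1/2}\prod_{l\ne l_*}\sigma_{j_l}=C\bar a\,b^{1-q}\tau_q^q(1+|y|)^q\,8^{d\gamma/2},\qquad\gamma=\sum_{l\ne l_*}y_l.$$

We have $\gamma\le\min_ly_l+(q-2)y_*$. If $y_*\le0$, this gives $\gamma\le-|y|$. If $y_*>0$, retention implies $y_*\le-2\gamma$, and so $\min_ly_l\ge(2q-3)\gamma$. In both cases $\gamma\le-|y|/(2q)$. By Minkowski's inequality, the retained indices also contribute at most $C\bar a\,b^{1-q}\tau_q^q$.

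*Remaining terms.* Taylor's theorem around $\tilde v$ now gives
$$\hat L_I(F)=\mathbb P_n\big[F(\bar v)+\nabla F(\tilde v)^\top(V-\bar v)\big],$$
up to the errors just bounded and a remainder of at most $C\bar a\,b^{-Q}\bar\delta^{Q+1}$. This average differs from the one in the lemma by
$$\mathbb P_n\big[F(\bar v)+\nabla F(\bar v)^\top(v-\bar v)-F(v)\big]+\mathbb P_n\{\nabla F(\tilde v)-\nabla F(\bar v)\}^\top(v-\bar v)+\mathbb P_n\{\nabla F(\tilde v)-\nabla F(v)\}^\top(V-v).$$
The first term is at most $C\bar a\,h_J^2/b\le C\bar a\,b^2$. The other two are averages of independent centered variables, with root mean square at most $C\bar a(\bar\delta/b)N^{-1/2}$. By (4), we may take
$$\rho_*=C\Big\{b^2+\sum_{q=2}^Qb^{1-q}\tau_q^q+(\bar\delta/b)N^{-1/2}\Big\}.$$
Identity (3) gives $\rho_*=O(\rho)$. If $d=1$, then $b^2=o(\rho)$, and (3) is strict for every $q\ge2$, which absorbs the logarithm in $b$. Hence $\rho_*=o(\rho)$. ∎

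Define
$$g_k=\frac{\mathbb E[(1-w)\phi_k^b(\alpha)g(\alpha)]}{B_k^b},\qquad g_b=\sum_kg_k\phi_k^b,$$
and let $\|\cdot\|_2$ be the $L^2$ norm under the law of $\alpha$.

**Lemma A.3 (First stage).** *We have $\|\hat g-g_b\|_2=O_p(\rho b^{-1/2})$, $\|\hat g'-g_b'\|_2=O_p(\rho b^{-3/2})$ and $\sup_{\mathcal A}|\hat r-r|=O_p(\bar b)$. Moreover, $\hat r'=O_p(1)$ uniformly within distance $\bar b/4$ of $\mathcal A$.*

*Proof.* Let $(F_k)$ be any of the families
$$\omega\,w\,\phi_k^\omega(x),\qquad\omega(1-w)\phi_k^\omega(x),\qquad(1-w)\phi_k^b(x)(y-g_k).$$
By (6), Lemma A.2 applies to $F_k$ with $a_{ik}=C\,\mathbf 1\{|\tilde\alpha_i-k\omega|\le5\omega\}$, where $\omega=b$ for the third family. These weights satisfy $\sum_ka_{ik}^2\le C$. Given $I_0$, the variances of the leading averages sum to at most $C/N$. Therefore
$$\sum_k\big\{\hat L_{I_1}(F_k)-\mathbb EF_k(v)\big\}^2=O_p(\rho^2).\tag{10}$$

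By (6) and Lemma A.1, the truncation interval for $\hat g_k$ contains $g_k$. Treating the cases $\hat B_k^b\ge B_k^b/2$ and $\hat B_k^b<B_k^b/2$ separately, and using (7), we obtain
$$|\hat g_k-g_k|\le\frac Cb\Big(|\hat G_k^b-g_k\hat B_k^b|+b\,|\hat B_k^b-B_k^b|\Big).$$
Since $\hat L_{I_1}$ is linear in $F$, (10) gives $\sum_k(\hat g_k-g_k)^2=O_p(\rho^2/b^2)$. The first two claims follow from (6) and Assumption 2.1.

Let $A_k=\mathbb E[w\phi_k^{\bar b}(\alpha)]$ and $r_k=A_k/B_k^{\bar b}$. Then $r_k$ is a weighted average of $r$ over points within $4\bar b$ of $k\bar b$. The same two cases give
$$|\hat r_k-r_k|\le\frac C{\bar b}\Big(|\hat A_k^{\bar b}-A_k|+|\hat B_k^{\bar b}-B_k^{\bar b}|\Big).$$
By (10), $\max_k|\hat r_k-r_k|=O_p(\rho/\bar b^2)=O_p(\bar b)$. The remaining claims follow from (6), the Lipschitz continuity of $r$, and $\sum_k(\phi_k^{\bar b})'=0$. ∎

### A.2 Proof of Theorem 1

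Truncation ensures that $|\hat g_k-g(kb)|\le Cb$. Within distance $b/4$ of $\mathcal A$, we thus have $|\hat g-g|\le Cb$, as well as $|\hat g^{(q)}|\le Cb^{1-q}$ and $|\hat r^{(q)}|\le Cb^{-q}$ for $q\ge1$. So Lemma A.2 applies to $\hat F$ with $a_i=C$. It gives $\hat L_{I_2}(\hat F)=\mathbb P_n\ell+O_p(\rho_*)$, where
$$\ell=w(\hat g+\hat g'u)+(1-w)\big\{\hat r\,(Y-\hat g-\hat g'u)+\hat r'(g-\hat g)u\big\}$$
and all functions are evaluated at $\alpha$.

Given the first two folds, $\ell$ has bounded variance, and
$$\mathbb E\ell-\theta=\mathbb E[(1-w)(r-\hat r)(\hat g-g_b)]+\sum_k\mathbb E\big[(1-w)\phi_k^b\,(r-\hat r)(g_k-g)\big].$$
By Lemma A.3, the first term is $O_p(\bar b\rho b^{-1/2})=o_p(\rho)$.

In the second term, $\mathbb E[(1-w)\phi_k^b(g_k-g)]=0$. We may therefore subtract from $r-\hat r$ its value at any point of $\mathcal A$ in stratum $k$. Both factors are then $O_p(b)$, uniformly in $k$. Hence
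$$\hat L_{I_2}(\hat F)-\theta=(\mathbb P_n-\mathbb E)\ell+O_p(\rho_*+b^2)+o_p(\rho).\tag{11}$$
The right-hand side is $O_p(\rho)$. The sample means of $w_iY_i$ and $w_i$ have errors $O_p(N^{-1/2})$, and $\pi\ge1/M$. The theorem follows. ∎

### A.3 Proof of Theorem 2

*Part (a).* Let $f_0$ be the density of $\alpha$ among the untreated. For almost every $a$ under the law of $\alpha$, the function $g$ is differentiable at $a$, and $a$ is a Lebesgue point of $f_0$ with $f_0(a)>0$. Fix such an $a$. The set $\mathcal A$ has Lebesgue density one there.

For large $N$, all grid points within $10b$ of $a$ are therefore active on $\mathcal E$. The strata contributing at $a$ then equal $\phi(\cdot/b-k)$. Because $\phi$ is even, their coefficients satisfy
$$g_k=g(a)+g'(a)(kb-a)+o(b),$$
with a deterministic remainder. By (2), $g_b'(a)\to g'(a)$. Since $g_b'$ is bounded on $\mathcal A$, dominated convergence and Lemma A.3 give $\|\hat g'-g'\|_2=o_p(1)$.

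Consequently $\mathbb E(\ell-\ell^*)^2=o_p(1)$, where
$$\ell^*=w(g+g'u)+(1-w)\,r\,(e-g'u).$$
For $d=1$, the remainders in (11) are $o_p(N^{-1/2})$. Averaging over the three rotations gives $\hat\theta=N^{-1}\sum_i\ell_i^*+o_p(N^{-1/2})$. Since $\pi\psi_i=w_i(Y_i-\mathrm{ATT})-\ell_i^*$, the expansion and the limit law follow.

Finally, $|\hat\ell_i-\ell_i|\le C(\bar\delta/b)(1+\|V_i-v_i\|)$. Hence $N^{-1}\sum_i(\hat\ell_i-\ell_i^*)^2=o_p(1)$, and so $\hat\Omega\to\Omega$ in probability.

*Part (b).* Let $O=(\alpha,w,X,Y)$. Let $\varepsilon=u$ if $w=1$ and $\varepsilon=(u,e)$ if $w=0$. Consider scores $s=s_1+s_2$ with the following properties:

- $s_1(\alpha,w)$ is Lipschitz and centered.
- $s_2(O)$ is bounded and centered given $(\alpha,w)$.
- $\mathbb E[\varepsilon s_2\mid\alpha,w]$ is smooth in $\alpha$, with compact support in the interior of $\mathcal A$.

These scores form a dense linear subspace of the centered square-integrable functions of $O$. To see this, truncate, center and linearly transform $\varepsilon$ to obtain a bounded $\zeta$ with $\mathbb E[\zeta\mid\alpha,w]=0$ and $\mathbb E[\varepsilon\zeta^\top\mid\alpha,w]=\mathrm{Id}$. Adding a term $c(\alpha,w)^\top\zeta$ of small $L^2$ norm to a bounded $s_2$ then enforces the third property.

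Tilt the law of $O$ by $(1+\epsilon s_1)(1+\epsilon s_2)$, keeping the conditional law of the histories unchanged. Put
$$k_w(\alpha)=\mathbb E[us_2\mid\alpha,w],\qquad k(\alpha)=\mathbb E[es_2\mid\alpha,w=0].$$
Relabel the types in arm $w$ by their new baseline mean, $\Phi_w(\alpha)=\alpha+\epsilon k_w(\alpha)$. For small $\epsilon$, this is a smooth diffeomorphism of $\mathcal A$.

The new regression function is $g_\epsilon=(g+\epsilon k)\circ\Phi_0^{-1}$, and we use it to define the mean of the unobserved $Y(0)$ of treated units. Both arms still have positive Lipschitz densities, so the new propensity score is Lipschitz. The tilted model thus lies in $\mathcal P_1(M')$ for some $M'$.

In this model, $\theta_\epsilon=\mathbb E[(1+\epsilon s_1)\,w\,g_\epsilon(\Phi_1(\alpha))]$. By dominated convergence,
$$\partial_\epsilon\theta_\epsilon\big|_{\epsilon=0}=\mathbb E[s_1wg]+\mathbb E\big[w\{k+g'(k_1-k_0)\}\big]=\mathbb E[\ell^*s].$$
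The derivative of the ATT is therefore $\mathbb E[\psi s]$.

The convolution theorem (van der Vaart, 1998, Theorem 25.20) states that if a gradient $\psi$ lies in the closure of a linear tangent set, the limit law of any regular estimator is $N(0,\mathbb E\psi^2)$ convolved with another law. The panel can be generated from $O_1,\dots,O_N$ and independent randomness whose law does not depend on $\epsilon$. The theorem therefore applies to every estimator based on the panel. ∎

### A.4 Proof of Theorem 3

We use Le Cam's two-point bound. Suppose that the ATT is constant under each of two priors, and that the induced laws of the data are within total variation distance $1/2$. Then every estimator errs by at least half the difference of the two values with probability at least $1/4$ under some model. It suffices to prove the two terms of the bound separately.

In all constructions, $\pi=1/2$, and errors are independent $N(0,1)$ unless stated otherwise.

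- Untreated units have $\alpha\sim U[0,1]$ and $\mu^{(0)}(\alpha,\lambda_t)=\alpha$ for $t\ge2$.
- Treated units have $\alpha=m(\eta)$ for a Lipschitz function $m$. For $t\ge2$, their mean outcome cycles through the coordinates of $\eta$.
- The treated outcome $Y$ is pure noise, so $\mathrm{ATT}=-\mathbb Eg(m(\eta))$.

The supports of $\eta$ below contain uniformly well-conditioned bases, which gives Assumption 2.4. Let $f$ be the density of $m(\eta)$ on $[0,1]$. Then $p=f/(1+f)$. The conditions on $p$ and on the law of $\alpha$ therefore hold if $f=1$ near $0$ and $|f'|\le1/2$.

Let $\chi\ge0$ be a nonzero smooth function supported in $[1/4,3/4]$, and let $\kappa>0$ be a small constant depending only on $d$. The symbols $h$ and $b$ are redefined in each construction.

**The term in $N$.** For $d=1$, take $\eta=\alpha\sim U[0,1]$ and shift the mean of the treated $Y$ by $\kappa N^{-1/2}$.

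Now let $d\ge2$ and $\eta\sim U[0,1]^d$. Set $h=1/\lceil N^{1/(d+1)}\rceil$ and $b=h^{d/(d+1)}$. Consider the cubes
$$[x,x+h]\times\prod_{j=2}^d[l_jh,(l_j+1)h],\qquad l_j\in\{0,\dots,h^{-1}-1\},\quad x\in(l_2h^2+h\mathbb Z)\cap[\tfrac14,\tfrac34].$$
They have disjoint interiors, and each $x\in h^2\mathbb Z\cap[1/4,3/4]$ occurs in exactly $h^{2-d}$ of them.

Let $\varphi=\varphi_1,\dots,\varphi_d\ge0$ be nonzero smooth bumps with disjoint supports in $(0,1)^d$. Take them to be translates of one another in the second coordinate. For each cube, draw $U$ independently and uniformly from $\{1,\dots,d\}$. In local coordinates $s\in[0,1]^d$, put
$$m(\eta)=\eta_1+\kappa h\chi(x)\sum_{k=1}^dc_{k+U}(x)\varphi_k(s),\qquad c_k(x)=\cos\Big(\vartheta+\frac xb+\frac{2\pi k}d\Big).$$
Outside the cubes, put $m(\eta)=\eta_1$. These functions are uniformly Lipschitz. The two priors correspond to $\vartheta=0$ and $\vartheta=\pi/d$.

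Expanding the cosines in exponentials shows that
$$\sum_kc_k(x)^j\ \text{ does not depend on }(x,\vartheta)\text{ for }j<d,\qquad\sum_kc_k(x)^d=\text{const}+d\,2^{1-d}\cos\Big(d\vartheta+\frac{dx}b\Big).\tag{12}$$

The variable $U$ only permutes the bumps. Hence the law of $m(\eta)$ does not depend on the draws of $U$. For bounded $G$,
$$\mathbb EG(m(\eta))-\int_0^1G=h^2\sum_{x\in h^2\mathbb Z}\sum_k\int\Big[G\big(x+hs_1+\kappa h\chi(x)c_k(x)\varphi(s)\big)-G(x+hs_1)\Big]ds.\tag{13}$$

*Step 1: the propensity score is Lipschitz.* For $s$ uniform on the unit cube, let $\Gamma(\cdot,t)$ be the density of $s_1+t\varphi(s)$ minus that of $s_1$. For small $t$, the map $s_1\mapsto s_1+t\varphi(s)$ is a diffeomorphism that is the identity near the endpoints. So $\Gamma$ is smooth, is supported in $(0,1)$ in its first argument, and vanishes at $t=0$.

Put $\Lambda(y,x)=\sum_k\Gamma(y,\kappa\chi(x)c_k(x))$. Then $|\partial_1^i\partial_2^j\Lambda|\le C\kappa b^{-j}$, and (13) gives
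$$f(a)=1+h\sum_x\Lambda\Big(\frac{a-x}h,x\Big).$$
The points $y=(a-x)/h$ form a lattice of spacing $h$. Comparing the sum with an integral gives
$$f'(a)=\frac1h\int\partial_1\Lambda(y,a-hy)\,dy+O(\kappa)=\int\partial_2\Lambda(y,a-hy)\,dy+O(\kappa).$$
The second equality holds because the total derivative of $y\mapsto\Lambda(y,a-hy)$ integrates to zero.

Let $W_j(x)=\int y^j\Lambda(y,x)\,dy$. A Taylor expansion in the second argument yields
$$f'(a)=\sum_{j<d}\frac{(-h)^j}{j!}W_j^{(j+1)}(a)+O(\kappa h^db^{-d-1})+O(\kappa).$$
By (12), for $j<d$ the function $W_j$ is a fixed polynomial in $\kappa\chi(x)$ without constant term. Its derivatives are therefore $O(\kappa)$. Since $h^d=b^{d+1}$, we obtain $|f'|\le C\kappa$.

*Step 2: the targets are separated.* Take $g(a)=(b/d)\cos(da/b-d\pi/2)$. This function is $1$-Lipschitz, and $g^{(d)}(a)=(b/d)^{1-d}\cos(da/b)$. Set $G=g$ in (13) and expand around $x+hs_1$. By (12), the terms of order below $d$ agree under the two priors. For a constant $c_d>0$, the difference between the two targets is
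$$c_d\,\kappa^dh^db^{1-d}\;h^2\sum_x\chi(x)^d\cos^2(dx/b)+O(h^{d+1}b^{-d}).$$
The normalized sum tends to $\frac12\int\chi^d$, and $h/b\to0$. The difference is thus of exact order
$$h^db^{1-d}=b^2\asymp N^{-2d/(d+1)^2}.$$

*Step 3: the data distributions are close.* Reveal all treatments and the $\eta_i$ of the treated units. Only the baseline outcomes of treated units now depend on $\vartheta$, and they are independent across cubes. With probability approaching one, each cube contains at most $2Nh^d$ units.

Within a cube, the vector $(X_i-\eta_{i,1})_i$ is a mixture over $U$ of $N(\nu,\mathrm{Id})$ laws, with
$$\|\nu\|^2\le C\kappa^2Nh^{d+2}\le C\kappa^2h.$$
The entries of $\nu^{\otimes j}$ are trigonometric polynomials of degree at most $j$ in $\vartheta+x/b+2\pi U/d$. Hence $\mathbb E_U\nu=0$, and $\mathbb E_U\nu^{\otimes j}$ is the same under both priors for $j<d$.

Let $L_0,L_1$ be the two mixture densities relative to $N(0,\mathrm{Id})$. Jensen's inequality gives $L_1\ge c$. The Gaussian moment generating function gives
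$$\int(L_0-L_1)^2\,dN(0,\mathrm{Id})=\sum_{j\ge d}\frac{\|\mathbb E_0\nu^{\otimes j}-\mathbb E_1\nu^{\otimes j}\|^2}{j!}\le C(\kappa^2h)^d.$$
This bounds the chi-square divergence in one cube, and hence the Kullback–Leibler divergence. There are at most $h^{-d}$ cubes, so the total divergence is at most $C\kappa^{2d}$. For small $\kappa$, Pinsker's inequality completes the argument.

**The term in $T_1$.** Let $h=1/\lceil T_1^{1/2}N^{3\epsilon/4}\rceil$ and $b=h^{2/3}$. Define
$$A(z)=\kappa h\chi(z)\sqrt{2+\cos(z/b)},\qquad g(a)=b\cos(a/b).$$
For each treated unit, draw $Z\sim U[0,1]$ and two uniform signs $S,S'$, all independent. In both models, $X=Z+SA(Z)+N(0,1)$. The types are
$$\text{Model 1:}\quad\eta=\big(Z,\ (\lfloor Z/h\rfloor+S)\bmod4\big),\qquad\alpha=Z+SA(Z);$$
$$\text{Model 0:}\quad\eta=\big(Z,\ (\lfloor Z/h\rfloor+S')\bmod4\big),\qquad\alpha=Z.$$
In Model 0, the term $SA(Z)$ is part of the baseline error.

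For a given $\eta_2$, the variable $Z$ ranges over alternate intervals of length $h$. In Model 1, types with the same $\eta_2$ and opposite $S$ are at least $h$ apart, while $|A|\le Ch$. Hence $\alpha$ is a uniformly Lipschitz function of $\eta$ in both models. Assumption 2.3 holds with $d=1$, and therefore with every $d\ge1$.

In Model 0, $f=1$. In Model 1, let $z_\pm$ solve $z_\pm\pm A(z_\pm)=a$. Then
$$|f'(a)|=\frac12\left|\frac{A''(z_-)}{(1-A'(z_-))^3}-\frac{A''(z_+)}{(1+A'(z_+))^3}\right|\le C\big(\|A\|_\infty\|A'''\|_\infty+\|A'\|_\infty\|A''\|_\infty\big)\le C\kappa^2.$$
Both models thus lie in $\mathcal P_d(M)$. Their targets differ by
$$\Big|\tfrac12\int g''A^2+O(h^4b^{-3})\Big|\asymp h^2/b\asymp T_1^{-2/3}N^{-\epsilon}.$$

To compare the data distributions, reveal $\eta_2$. The remaining information in the history is the mean $\bar H$ of the $T'\le T_1$ periods that measure $Z$. Let $\mathsf n_v$ denote the $N(0,v)$ density. The two densities of $(X,\bar H,\eta_2)$ differ by
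$$\frac14\int_0^1K_{\eta_2}(z/h)\,\big\{\mathsf n_1(X-z-A(z))-\mathsf n_1(X-z+A(z))\big\}\,\mathsf n_{1/T'}(\bar H-z)\,dz,$$
where $K_k(y)=\mathbf 1\{\lfloor y\rfloor+1\equiv k\}-\mathbf 1\{\lfloor y\rfloor-1\equiv k\}$, with congruences modulo $4$.

The function $K_k$ is periodic with mean zero, so it has bounded periodic antiderivatives of every order. The term in braces vanishes near the endpoints. Integrating by parts $j$ times bounds the $L^1$ distance between the densities by
$$C_j\big(h\sqrt{T_1}+h/b\big)^j\le C_j'N^{-j\epsilon/4}.$$
For $j>4/\epsilon$, this is $o(1/N)$. The total variation distance between the two samples therefore tends to zero. ∎
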